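# Gradient Dominance of the Risk-constrained Linear Quadratic Regulator Is Global Exactly for Single-input Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy optimization for the risk-constrained linear quadratic regulator (LQR) searches over affine policies $u=-Kx+l$, and its Lagrangian is known to be gradient dominated on each sublevel set. In this work, we ask whether the restriction to sublevel sets is necessary. First, we show that gradient dominance is global if and only if the system has a single input. With two or more inputs, the best constant on the set where the optimality gap is at most $\alpha$ is $(1+o(1))\alpha/\gamma^2$, whereas the known bound grows at least like $\alpha^2$. We bound $\gamma$ from both sides by control-theoretic quantities, and the bounds coincide for fully actuated systems. Then, we show that $\gamma$ also determines the worst-case convergence time of the gradient flow and its tolerance to gradient errors. Finally, we give a model-free reparametrization of $l$ that restores global gradient dominance for every system, and we show that its degree is the least possible.

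## 1 Introduction

The risk-constrained LQR (Tsiamis et al., 2020) limits the predictive variance of the state penalty. Its optimal controller shifts the mean state to counter the skewness of the noise, and is therefore affine. A learning algorithm must tune a bias $l$ together with the feedback gain $K$.

Guarantees for such algorithms rest on gradient dominance, which bounds the optimality gap by a constant times the squared gradient norm. For linear policies in discrete time, one constant works for all stabilizing gains (Fazel et al., 2018); see also Watanabe and Zheng (2026). In continuous time this fails, because the gradient can stay bounded while the cost diverges. Cui et al. (2024) proved a saturated inequality for that case and related it to robustness against gradient errors. Sontag (2025) surveys the contrast between the two time domains.

For affine policies, Zhao and You (2021) proved gradient dominance of the Lagrangian on sublevel sets. They also state that it does not hold globally, on the ground that a correlation matrix in their estimate degenerates. This shows that the estimate degenerates, but leaves open whether the inequality fails. Later work on policy gradient primal-dual methods (Zhao et al., 2023) and on tracking (Kang and You, 2026) also argues on sublevel sets. We know of no result that decides when the global inequality holds for affine policies, or how the best constant grows otherwise.

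In this paper, we answer both questions. The difficulty is that $K$ and $l$ interact through the mean state $\bar x$, so that large terms in the gradient may cancel. We avoid estimating this cancellation by studying the size of the sublevel sets instead. At gap $\alpha$, both $K$ and $\bar x$ are $O(\sqrt\alpha)$, while the bias contains their product $K\bar x$. With one input, stability keeps this product $O(\sqrt\alpha)$. With two inputs, it can always be of order $\alpha$.

We make three contributions. Firstly, we prove that global gradient dominance holds for every single-input system and for no multi-input system. Secondly, we find the asymptotically exact gradient dominance constant and convergence time in the multi-input case. Thus a bias alone produces, in discrete time, the saturation known from continuous time. Thirdly, we give two model-free ways to remove the saturation.

## 2 Problem Formulation

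Consider the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m .$$
The noise is i.i.d. with mean $\bar w$, covariance $W$ and a finite fourth moment. The goal is to minimize the long-run average of $\mathbb E[x_t^\top Qx_t+u_t^\top Ru_t]$, subject to the long-run average of $\mathbb E[\operatorname{Var}(x_t^\top Qx_t\mid x_0,u_0,\dots,x_{t-1},u_{t-1})]$ being at most $\rho$.

**Assumption 1.** $Q\succeq0$, $R\succ0$, $W\succ0$ and $B\ne0$. Moreover, $(A,B)$ is stabilizable and $(A,Q^{1/2})$ is observable.

This is the setting of Zhao and You (2021), except that we exclude the trivial case $B=0$. It is in force throughout.

Let $\mathcal S$ be the set of policies $X=[K\ \ l]$ for which $A-BK$ is Schur stable. Fix a multiplier $\mu\ge0$. The Lagrangian is
$$\mathcal L(X)=\lim_{T\to\infty}\frac1T\,\mathbb E\sum_{t=0}^{T-1}\big(q(x_t,u_t)+2S^\top x_t\big)-\mu\bar\rho,\qquad q(x,u)=x^\top Q_\mu x+u^\top Ru .$$
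Here $Q_\mu=Q+4\mu QWQ$, while the vector $S$ and the scalar $\bar\rho$ involve the third and fourth moments of the noise (Zhao and You, 2021). Their values will not matter. Since both the cost and the variance are nonnegative, $\mathcal L\ge-\mu\rho$.

We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $\|\cdot\|_2$ for the spectral norm. Put $r=\sigma_{\min}(R)$ and $\sigma=\sigma_{\min}(W)$. Define the gap and the best gradient dominance constant at level $\alpha$ by
$$\Delta(X)=\mathcal L(X)-\min_{\mathcal S}\mathcal L,\qquad \Lambda(\alpha)=\sup_{0<\Delta(X)\le\alpha}\frac{\Delta(X)}{\|\nabla\mathcal L(X)\|^2}.$$
The Lagrangian is *globally gradient dominated* if $\Lambda$ is bounded.

Let $\Phi_X$ be the stationary second moment of $(x_t,-1)$, and let $X^*$ minimize $\mathcal L$. Zhao and You (2021) proved
$$\Lambda(\alpha)\le\frac{\|\Phi_{X^*}\|_2}{4r\min_{\Delta(X)\le\alpha}\sigma_{\min}(\Phi_X)^2}.\tag{1}$$
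The right side grows at least like $\alpha^2$ for every system (Appendix A). Our aim is to find the true growth of $\Lambda$.

## 3 Gradient Dominance for Risk-constrained LQR

In this section, we first separate the gap into a gain part and a steady-state part. We then relate its gradient to its growth, which leads to the classification. All proofs are in the appendices.

### 3.1 Closed-form of the Gap and its Gradient

For a stabilizing $K$, let $A_K=A-BK$ and define
$$\Sigma_K=W+A_K\Sigma_KA_K^\top,\qquad P_K=Q_\mu+K^\top RK+A_K^\top P_KA_K .$$
The classical LQR cost $C(K)=\operatorname{tr}(P_KW)$ has minimizer $K^*$ and minimum $C^*$. Let $\bar x$ be the stationary mean state under $X$ and $\bar u=-K\bar x+l$. Differences of such pairs $(\bar x,\bar u)$ lie in
$$\mathcal N=\{(\xi,\zeta):\ \xi=A\xi+B\zeta\}.$$

**Proposition 1 (Decomposition).** *The form $q$ is positive definite on $\mathcal N$. There is a pair $(x_*,u_*)$ such that, for each stabilizing $K$, the map $l\mapsto(\xi,\zeta)=(\bar x-x_*,\bar u-u_*)$ is a bijection onto $\mathcal N$, and*
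$$\Delta(X)=C(K)-C^*+q(\xi,\zeta),\qquad l=u_*+Kx_*+\zeta+K\xi .\tag{2}$$
*Moreover,*
$$\nabla C(K)=\nabla_K\mathcal L+\nabla_l\mathcal L\,\bar x^\top,\qquad 2q(\xi,\zeta)=\nabla_l\mathcal L^\top(\zeta+K\xi).\tag{3}$$

The separation of mean and covariance was used by Fu et al. (2020) and Zhao and You (2021). The latter paper also contains the first identity in (3).

### 3.2 Properties of the Lagrangian Function

Let $\kappa=\max\{\|\xi\|^2:(\xi,\zeta)\in\mathcal N,\ q(\xi,\zeta)=1\}$.

**Lemma 2 (Growth).** *The function $\Delta$ is smooth and semialgebraic, and its sublevel sets are compact. Moreover,*
$$\|K\|^2\le\frac{C(K)}{r\sigma},\qquad\|\xi\|^2\le\kappa\,q(\xi,\zeta),\qquad\|\zeta\|^2\le\frac{q(\xi,\zeta)}r .\tag{4}$$
*In particular, $\|K\|^2+\|l\|=O(1+\Delta(X))$ on $\mathcal S$.*

The next lemma gives an explicit inequality on all of $\mathcal S$. Define
$$\lambda_0=\frac{\|\Sigma_{K^*}\|_2}{4r\sigma^2},\qquad a=2\lambda_0+4\lambda_0\|x_*\|^2+\frac{\sigma+\kappa C^*}{2r\sigma},\qquad b=4\lambda_0\kappa .$$

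**Lemma 3 (Saturated Gradient Dominance).** *For all $X\in\mathcal S$,*
$$\Delta\le a\,\|\nabla\mathcal L\|^2+b\,\Delta\,\|\nabla_l\mathcal L\|^2 .$$
*Consequently, $\Lambda(\alpha)\le a+b\alpha$.*

This already improves the order of (1). It also shows that only the bias direction needs a level-dependent coefficient. To obtain sharp results, we use the following lemma.

**Lemma 4 (Growth Equals Slope).** *Let $f\ge0$ be a $C^1$ semialgebraic function on a nonempty open subset of a Euclidean space, with compact sublevel sets. Then*
$$\liminf_{f(Y)\to\infty}\|\nabla f(Y)\|=\liminf_{f(Y)\to\infty}\frac{f(Y)}{\|Y\|}.$$
*If a number $\beta$ exceeds this common value, then for all large $\alpha$ there are points $Y(\alpha)$ with*
$$f(Y(\alpha))=\alpha,\qquad\|\nabla f(Y(\alpha))\|<\beta,\qquad\|Y(\alpha)\|\ge(1-o(1))\,\alpha/\beta .\tag{5}$$

Its ingredients are standard. That a gradient bound forces growth is familiar from Ekeland (1974) and Karimi et al. (2016). The converse uses curve selection at infinity, as in the study of asymptotic critical values (Kurdyka et al., 2000).

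### 3.3 Single versus Multiple Inputs

Define the linear growth rate of the Lagrangian,
$$\gamma=\liminf_{\Delta(X)\to\infty}\frac{\Delta(X)}{\|X\|}.$$
By Lemma 2, $\gamma\in(0,\infty]$.

**Theorem 5.** *For every $\mu\ge0$, the Lagrangian is globally gradient dominated if and only if $m=1$. More precisely:*

*(a) If $m=1$, then $\gamma=\infty$ and $\Lambda$ is bounded.*

*(b) If $m\ge2$, then $\gamma<\infty$, and*
$$\liminf_{\Delta(X)\to\infty}\|\nabla\mathcal L(X)\|=\gamma,\qquad\lim_{\alpha\to\infty}\frac{\Lambda(\alpha)}\alpha=\frac1{\gamma^2}.$$

For controllable single-input systems, Appendix D also gives an explicit bound on $\Lambda$.

To evaluate $\gamma$, we attach three numbers to a scalar output $c^\top x$:
$$\begin{aligned}
s(c)&=\inf\{q(\xi,\zeta):\ (\xi,\zeta)\in\mathcal N,\ c^\top\xi=1\},\\
h(c)&=\inf\Big\{\sum_{t\ge0}q(x_t,u_t):\ x_{t+1}=Ax_t+Bu_t,\ x_0=0,\ \|u_0\|=1,\ c^\top x_t\equiv0\Big\},\\
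v(c)&=\inf\{c^\top\Sigma_Kc:\ K\text{ stabilizing}\}.
\end{aligned}$$
Thus $s(c)$ is the cost of holding the output at one, and $v(c)$ is its minimum variance. The number $h(c)$ is the cost of applying a unit input that the output never sees. Let $\mathcal C=\{c:s(c)<\infty\}$.

**Theorem 6.** *If $m\ge2$, then*
$$4\inf_{c\in\mathcal C}\ (c^\top Wc)\,s(c)\,h(c)\ \le\ \gamma^2\ \le\ 4\inf_{c\in\mathcal C}\ v(c)\,s(c)\,h(c)\ <\ \infty .$$
*The ratio of the two bounds is at most $\inf_K\|W^{-1/2}\Sigma_KW^{-1/2}\|_2$. They coincide if $\operatorname{rank}B=n$.*

The upper bound comes from a ray of gains along which the closed-loop eigenvalues do not move. Hence the slow growth of the Lagrangian does not require poles near the unit circle.

## 4 Gradient Methods for the Primal Step

Each iteration of the primal-dual method minimizes $\mathcal L$ for a fixed multiplier. We study this step through the gradient flow, which separates the effect of gradient dominance from that of the step size.

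### 4.1 Convergence Time and Gradient Errors

Consider
$$\dot X=-\nabla\mathcal L(X)+e(t),\tag{6}$$
where $e$ is a measurable gradient error. Fix $\epsilon>0$. For $e=0$ and $\alpha>\epsilon$, let $T(\alpha)$ be the supremum, over initial policies with $\Delta\le\alpha$, of the time needed to reach $\Delta\le\epsilon$.

**Theorem 7.**

*(a) For every system, $T(\alpha)\le b\alpha+a\log(\alpha/\epsilon)$. If $m=1$, then $T(\alpha)=O(\log(\alpha/\epsilon))$. If $m\ge2$, then $T(\alpha)/\alpha\to1/\gamma^2$.*

*(b) If $\|e(t)\|\le\delta<\gamma$, then every solution of (6) enters and remains in a sublevel set that does not depend on the initial policy.*

*(c) If $\delta>\gamma$, there is a constant error of norm $\delta$, acting only on $l$, for which $\Delta(X(t))\to\infty$ from a nonempty open set of initial policies.*

So a bounded gradient error can make the cost diverge for every multi-input system, and for no single-input system.

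### 4.2 Restoring Global Gradient Dominance

A fixed ratio between the step sizes of $K$ and $l$ cannot help, since global gradient dominance is invariant under invertible linear changes of variables. Lemmas 2 and 3 suggest two nonlinear remedies.

**Theorem 8.**

*(a) Every solution of*
$$\dot K=-\nabla_K\mathcal L,\qquad\dot l=-(1+\mathcal L+\mu\rho)\,\nabla_l\mathcal L$$
*satisfies $\Delta(X(t))\le e^{-t/\max\{a,b\}}\Delta(X(0))$.*

*(b) For $p\ge1$, parametrize the bias as $l=(1+\|\theta\|^2)^{(p-1)/2}\theta$ with $\theta\in\mathbb R^m$. The Lagrangian is globally gradient dominated in $(K,\theta)$ if and only if $m=1$ or $p\ge2$.*

In particular, the policy
$$u=-Kx+\theta\sqrt{1+\|\theta\|^2}$$
gives a globally gradient dominated Lagrangian for every system. Neither remedy requires $(A,B)$. The first uses the value of $\mathcal L$, which a cost oracle supplies, and the second is a fixed change of variables.

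## 5 An Example

Let $n=m=2$, $A=0$ and $B=Q=R=I$, with standard Gaussian noise. Put $\chi=2+4\mu$ and consider
$$K=\begin{bmatrix}0&\tau\\0&0\end{bmatrix},\qquad l=\begin{bmatrix}1+\tau^2\\ \tau\end{bmatrix}.$$
Both closed-loop poles are zero. We have $\bar x=\bar u=(1,\tau)^\top$, $\Sigma_K=\operatorname{diag}(1+\tau^2,1)$ and $\nabla C(K)=2\chi K$. Also $\nabla_l\mathcal L=2\chi(I+K)^{-\top}\bar x$. By (2) and (3),
$$\Delta=\chi(1+2\tau^2),\qquad\nabla_K\mathcal L=\begin{bmatrix}-2\chi&0\\0&0\end{bmatrix},\qquad\nabla_l\mathcal L=\begin{bmatrix}2\chi\\0\end{bmatrix}.$$
The gap diverges with $\tau$ while the gradient is constant.

Here $s(c)=\chi/\|c\|^2$, $h(c)=\chi$ and $v(c)=\|c\|^2$. Theorem 6 gives $\gamma=4+8\mu$, so both $\Lambda(\alpha)$ and $T(\alpha)$ are asymptotic to $\alpha/(4+8\mu)^2$. This plant consists of two decoupled scalar systems, each of which has a globally gradient dominated Lagrangian.

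## 6 Conclusion

We have shown that the number of inputs decides whether the Lagrangian of the risk-constrained LQR is globally gradient dominated. With several inputs, one number $\gamma$ governs the best constant, the convergence time and the tolerance to gradient errors. A quadratic reparametrization of the bias removes the obstruction.

Two questions remain. For underactuated systems, Theorem 6 only brackets $\gamma$, and we have no closed form in general. Also, the step sizes of discrete algorithms depend on smoothness constants, which we have not studied. The optimal dependence of the sample complexity on the initial gap is therefore still open.

## Appendix A. Proofs in Section 3.1

**Proof of Proposition 1.** Suppose that $(\xi,\zeta)\in\mathcal N$ and $q(\xi,\zeta)=0$. Then $\zeta=0$, $Q\xi=0$ and $A\xi=\xi$. Observability gives $\xi=0$.

Let $\mathcal M=\{(x,u):x=Ax+Bu+\bar w\}$, a translate of $\mathcal N$. For a stabilizing $K$, the matrix $I-A_K$ is invertible. Hence $l\mapsto(\bar x,\bar u)$ is a bijection onto $\mathcal M$, with inverse $l=\bar u+K\bar x$. Separating mean and covariance gives
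$$\mathcal L(K,\bar u+K\bar x)=C(K)+q(\bar x,\bar u)+2S^\top\bar x-\mu\bar\rho .$$
The quadratic $q(x,u)+2S^\top x$ has a unique minimizer $(x_*,u_*)$ on $\mathcal M$. Expanding around it proves (2).

Differentiating the last display in $K$, with $(\bar x,\bar u)$ fixed, gives the first identity in (3). For the second, replace $(\xi,\zeta)$ by $\omega(\xi,\zeta)$ in (2) and differentiate at $\omega=1$. ∎

**The order of (1).** Choose $u$ with $Bu\ne0$, and put $\xi=(I-A_{K^*})^{-1}Bu$ and $\zeta=u-K^*\xi$. Then $(\xi,\zeta)\in\mathcal N$ and $\xi\neq0$. In particular, $\mathcal C$ is nonempty.

Keeping $K=K^*$ and scaling this pair produces policies with $\Delta=\alpha$ and $\|\bar x\|^2$ of order $\alpha$. The Rayleigh quotient of $\Phi_X$ at the vector $(\bar x/\|\bar x\|,\|\bar x\|)$ is at most $\|\Sigma_{K^*}\|_2/(1+\|\bar x\|^2)$. So the right side of (1) grows at least like $\alpha^2$.

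## Appendix B. Proofs in Section 3.2

### B.1 Proof of Lemma 2

The set $\mathcal S$ is open and semialgebraic, and $\Delta$ is a rational function without poles on it. The first bound in (4) follows from $C(K)\ge\operatorname{tr}(K^\top RK\Sigma_K)$ and $\Sigma_K\succeq W$. The other two follow from the definitions. Substituting (4) into (2) gives $\|K\|^2+\|l\|=O(1+\Delta)$.

For compactness, it remains to show that $K$ is stabilizing whenever $K_j\to K$ and $C(K_j)$ is bounded. A subsequence of $P_{K_j}$ converges to some $P\succeq0$ with $P=Q_\mu+K^\top RK+A_K^\top PA_K$. If $A_Ky=zy$ with $|z|\ge1$, then
$$0\ge(1-|z|^2)\,y^*Py=y^*(Q_\mu+K^\top RK)y .$$
Thus $Qy=0$, $Ky=0$ and $Ay=zy$, which forces $y=0$. ∎

### B.2 Proof of Lemma 3

We first recall the argument of Fazel et al. (2018). Let $H_K=R+B^\top P_KB$ and $E_K=H_KK-B^\top P_KA$. Then $\nabla C(K)=2E_K\Sigma_K$. For stabilizing $K$ and $K'$, subtracting the Lyapunov equations gives
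$$C(K')-C(K)=2\operatorname{tr}\{(K'-K)^\top E_K\Sigma_{K'}\}+\operatorname{tr}\{(K'-K)^\top H_K(K'-K)\Sigma_{K'}\}.\tag{7}$$
Write $\Delta_K=C(K)-C^*$. Taking $K'=K^*$ and completing the square yields
$$\Delta_K\le\operatorname{tr}\{E_K^\top H_K^{-1}E_K\Sigma_{K^*}\}\le\lambda_0\|\nabla C(K)\|^2 .$$

Abbreviate $q=q(\xi,\zeta)$. By (3) and $\|\bar x\|^2\le2\|x_*\|^2+2\kappa q$,
$$\Delta_K\le2\lambda_0\|\nabla_K\mathcal L\|^2+4\lambda_0(\|x_*\|^2+\kappa q)\|\nabla_l\mathcal L\|^2 .\tag{8}$$
By (3) and (4), we have $2q\le\|\nabla_l\mathcal L\|\sqrt q\,(r^{-1/2}+\sqrt\kappa\|K\|)$. Therefore
$$q\le\frac12\Big(\frac1r+\kappa\|K\|^2\Big)\|\nabla_l\mathcal L\|^2\le\frac{\sigma+\kappa C^*+\kappa\Delta_K}{2r\sigma}\|\nabla_l\mathcal L\|^2 .\tag{9}$$
Since $\|\Sigma_{K^*}\|_2\ge\sigma$, we have $\kappa/(2r\sigma)\le b$. Adding (8) and (9) and using $\Delta=\Delta_K+q$ completes the proof. ∎

### B.3 Proof of Lemma 4

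We use two standard facts (van den Dries, 1998). A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of one variable is $C^1$ and monotone for large arguments.

Let $\gamma_1$ and $\gamma_2$ be the left and right sides of the claimed identity.

Suppose that $\beta>\gamma_1$. The image under $f$ of $\{\|\nabla f\|<\beta\}$ is semialgebraic and unbounded, so it contains a half-line. Select a semialgebraic curve with $f(Y(\alpha))=\alpha$ and $\|\nabla f(Y(\alpha))\|<\beta$. For large $\alpha$ it is $C^1$, and
$$1=\langle\nabla f(Y),Y'\rangle\le\beta\|Y'\| .$$
The coordinates of $Y'/\|Y'\|$ are bounded and eventually monotone. Hence this vector converges to a unit vector $U$, and $\langle U,Y'\rangle\ge(1-o(1))/\beta$. Integration proves (5). It follows that $\gamma_2\le\gamma_1$.

Suppose next that $0<\beta<\gamma_1$. Choose $\alpha_0$ such that $\|\nabla f\|>\beta$ on $\{f>\alpha_0\}$. Given $Y$, the function $Z\mapsto f(Z)+\beta\|Z-Y\|$ attains its minimum, because $f$ has compact sublevel sets. A minimizer satisfies $\|\nabla f(Z)\|\le\beta$, so it lies in the compact set $\{f\le\alpha_0\}$. It also satisfies $\beta\|Z-Y\|\le f(Y)$. Hence $\|Y\|\le f(Y)/\beta+O(1)$. It follows that $\gamma_2\ge\gamma_1$. ∎

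## Appendix C. Proof of Theorem 6

Here a *trajectory* is a solution of $x_{t+1}=Ax_t+Bu_t$ for $t\ge0$, and its *cost* is $\sum_tq(x_t,u_t)$. Let $y_1,\dots,y_n$ be the columns of $W^{1/2}$. Then
$$C(K)=\sum_iy_i^\top P_Ky_i,\qquad c^\top\Sigma_Kc=\sum_i\sum_{t\ge0}(c^\top A_K^ty_i)^2,\tag{10}$$
and $y^\top P_Ky$ is the cost of the closed-loop trajectory from $y$.

### C.1 The Upper Bound

Fix $c\in\mathcal C$. Call a trajectory *silent* if it has finite cost and $c^\top x_t\equiv0$. The construction uses controlled invariant subspaces in the sense of Wonham (1985).

*Step 1: $h(c)$ is finite.* For a stabilizing $K$, the row $c^\top(I-zA_K)^{-1}B$ has $m\ge2$ rational entries. It therefore annihilates a nonzero polynomial vector $\pi(z)=\sum_t\pi_tz^t$. Dividing by a power of $z$ and rescaling, we may assume $\|\pi_0\|=1$. The trajectory with $x_0=0$ and $u_t=-Kx_t+\pi_t$ is silent and has $\|u_0\|=1$. Thus $r\le h(c)<\infty$.

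*Step 2: an optimal silent trajectory.* By observability, $x_t$ is a fixed linear function of $(Q_\mu^{1/2}x_k,u_k)_{t\le k<t+n}$. So on trajectories, the square root of the cost is equivalent to the $\ell^2$ norm. With this norm, the silent trajectories form a Hilbert space.

Let $\mathcal V\subseteq\ker c^\top$ be the subspace of their initial states. Each $y\in\mathcal V$ has a unique silent trajectory of least cost, and it depends linearly on $y$. Its tails are again of least cost. Hence these trajectories are generated by a linear feedback $u=-Fx$ on $\mathcal V$. The map $A-BF$ leaves $\mathcal V$ invariant, and it is stable there because the trajectories tend to zero.

The number $h(c)$ is now the minimum of a quadratic form over the unit vectors $g$ with $Bg\in\mathcal V$. Let $g$ be a minimizer. The corresponding trajectory $(x^\circ,u^\circ)$ has cost $h(c)$ and satisfies
$$x_0^\circ=0,\qquad x^\circ_t\in\mathcal V,\qquad u_t^\circ=-Fx_t^\circ+g\,\mathbf 1_{\{t=0\}} .\tag{11}$$
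Extend it by zero to $t<0$. Adding a multiple of a delayed copy preserves all constraints in the definition of $h(c)$. By optimality, $(x^\circ,u^\circ)$ is orthogonal to each delayed copy. Since a common delay preserves inner products, all these copies are pairwise orthogonal.

*Step 3: extending $F$.* We claim that for each $\varepsilon>0$ there is a stabilizing $K_0$ that equals $F$ on $\mathcal V$ and satisfies $c^\top\Sigma_{K_0}c\le v(c)+\varepsilon$.

Extend $F$ linearly to $\mathbb R^n$, and let $\Pi$ be a surjective linear map with kernel $\mathcal V$. Then $\Pi(A-BF)=\tilde A\Pi$ and $c^\top=\tilde c^\top\Pi$ for some $\tilde A$ and $\tilde c$. Every trajectory $(x,u)$ projects to the trajectory $(\Pi x,u+Fx)$ of the pair $(\tilde A,\Pi B)$. In particular, this pair is stabilizable.

For $\delta>0$, let $\tilde K$ be its LQR gain for the stage cost $(\tilde c^\top\tilde x)^2+\delta(\|\tilde x\|^2+\|\tilde u\|^2)$. Put $K_0=F+\tilde K\Pi$. Then $A_{K_0}$ acts as $A-BF$ on $\mathcal V$ and as $\tilde A-\Pi B\tilde K$ on the quotient, so it is stable.

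Fix a stabilizing $K'$ with $c^\top\Sigma_{K'}c\le v(c)+\varepsilon/2$. The gain $\tilde K$ is optimal among all input sequences, so we may compare it with the projections of the trajectories of $K'$ from $y_1,\dots,y_n$. By (10), this gives $c^\top\Sigma_{K_0}c\le c^\top\Sigma_{K'}c+O(\delta)$. A small $\delta$ proves the claim.

*Step 4: a ray of stabilizing gains.* Let $K_\tau=K_0+\tau gc^\top$. Since $Bg\in\mathcal V\subseteq\ker c^\top$, the maps induced by $A_{K_\tau}$ on $\mathcal V$ and on the quotient do not depend on $\tau$. Thus $A_{K_\tau}$ has the same eigenvalues as $A_{K_0}$.

Let $(x,u)$ be the trajectory of $K_0$ from a state $y$, and define
$$(x_t',u_t')=\sum_{k\ge0}(c^\top x_k)\,(x^\circ_{t-k},u^\circ_{t-k}).$$
By (11), we have $x'_0=0$, $c^\top x_t'=0$ and $u_t'=-K_0x_t'+gc^\top x_t$. Therefore $(x-\tau x',u-\tau u')$ is the trajectory of $K_\tau$ from $y$. By orthogonality, $(x',u')$ has cost $h(c)\sum_k(c^\top x_k)^2$. Summing over $y=y_1,\dots,y_n$ gives
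$$C(K_\tau)=\tau^2h(c)\,c^\top\Sigma_{K_0}c+O(\tau)\qquad(\tau\to\infty).$$

*Step 5: the bias.* Let $(\xi,\zeta)$ attain $s(c)$, and fix $\omega>0$. Let $X_\tau$ be the policy with gain $K_\tau$ and steady-state deviation $\omega\tau(\xi,\zeta)$. By (2) and $c^\top\xi=1$, its bias is $\omega\tau^2g+O(\tau)$. Hence $\Delta(X_\tau)\to\infty$ and
$$\gamma\le\lim_{\tau\to\infty}\frac{\Delta(X_\tau)}{\|X_\tau\|}=\frac{h(c)\,c^\top\Sigma_{K_0}c}{\omega}+\omega\,s(c).$$
Minimizing over $\omega$ and letting $\varepsilon\to0$ yields $\gamma^2\le4v(c)s(c)h(c)<\infty$.

### C.2 The Lower Bound

Choose $X_j$ with $\Delta(X_j)\to\infty$ and $\Delta(X_j)/\|X_j\|\to\gamma$. Put $\tau_j=\|X_j\|^{1/2}$, which tends to infinity because $\gamma<\infty$. By (4), we may pass to a subsequence along which
$$(K_j,\xi_j,\zeta_j)/\tau_j\to(\hat K,\hat\xi,\hat\zeta).$$
By (2),
$$X_j/\|X_j\|\to[\,0\ \ g\,],\qquad g=\hat K\hat\xi,\qquad\|g\|=1.\tag{12}$$
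Set $c=\hat K^\top g$. Then $c^\top\hat\xi=1$, so $c\in\mathcal C$ and $q(\hat\xi,\hat\zeta)\ge s(c)$.

Fix $y\in\mathbb R^n$ and consider the trajectories $x_t^j=A_{K_j}^ty/\tau_j$, $u_t^j=-K_jx_t^j$. Their costs $y^\top P_{K_j}y/\tau_j^2$ are bounded, so their inputs are bounded. Take a subsequence along which the costs tend to their lower limit and every $u_t^j$ converges. The limit trajectory $(x,u)$ satisfies
$$x_0=0,\qquad u_0=-\hat Ky,\qquad\hat Kx_t=-\lim_ju_t^j/\tau_j=0 .$$
In particular, $c^\top x_t\equiv0$. Fatou's lemma and the definition of $h$ give
$$\liminf_j\frac{y^\top P_{K_j}y}{\tau_j^2}\ge h(c)\|\hat Ky\|^2\ge h(c)(c^\top y)^2 .$$
Summing over $y=y_1,\dots,y_n$ and using (2), we obtain
$$\gamma\ge h(c)\,c^\top Wc+s(c)\ge2\sqrt{(c^\top Wc)\,s(c)\,h(c)} .$$

Finally, $v(c)\le\|W^{-1/2}\Sigma_KW^{-1/2}\|_2\,c^\top Wc$ for every stabilizing $K$. If $\operatorname{rank}B=n$, we can solve $BK=A$, and then $\Sigma_K=W$. ∎

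## Appendix D. Proof of Theorem 5

**(a)** Let $\mathcal R$ be the reachable subspace of $(A,B)$. By stabilizability, $A$ induces a stable map on $\mathbb R^n/\mathcal R$. If $(\xi,\zeta)\in\mathcal N$, then the class of $\xi$ is a fixed point of this map. Hence $\xi\in\mathcal R$.

On $\mathcal R$, the system is controllable and has one input. By the controller canonical form, the coefficients of the characteristic polynomial of $A_K|_{\mathcal R}$ determine $K|_{\mathcal R}$ through an affine bijection. Monic stable polynomials of a given degree have bounded coefficients. So $K|_{\mathcal R}$ is bounded over all stabilizing gains, and $\|K\xi\|=O(\|\xi\|)$.

Now (2) and (4) give $\|X\|^2=O(1+\Delta)$, and thus $\gamma=\infty$. Applying Lemma 4 to $f=\sqrt{1+\Delta}$ yields
$$\liminf_{\Delta\to\infty}\frac{\|\nabla\mathcal L\|}{2\sqrt{1+\Delta}}=\liminf_{\Delta\to\infty}\frac{\sqrt{1+\Delta}}{\|X\|}>0 .$$
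Hence $\Delta/\|\nabla\mathcal L\|^2$ is bounded outside some sublevel set. Lemma 3 bounds it inside that set.

**(b)** Theorem 6 gives $\gamma<\infty$, and Lemma 4 with $f=\Delta$ gives the first identity.

If $0<\beta<\gamma$, then $\|\nabla\mathcal L\|\ge\beta$ on $\{\Delta\ge\alpha_0\}$ for some $\alpha_0$. Thus $\Lambda(\alpha)\le\max\{a+b\alpha_0,\ \alpha/\beta^2\}$. If $\beta>\gamma$, the points in (5) give $\Lambda(\alpha)\ge\alpha/\beta^2$ for all large $\alpha$. Letting $\beta\to\gamma$ from both sides proves the limit. ∎

**An explicit constant.** Suppose that $m=1$ and $(A,B)$ is controllable. By the proof of (a), the supremum $d$ of $\|K\|$ over stabilizing gains is finite. Put $M=(r^{-1}+\kappa d^2)/2$ and $\nu=\|\Sigma_{K^*}\|_2/\sigma$.

By (9), $q(\xi,\zeta)\le M\|\nabla\mathcal L\|^2$. Then (3) gives
$$\|\nabla C\|\le\sqrt{1+\|x_*\|^2}\,\|\nabla\mathcal L\|+\sqrt{\kappa M}\,\|\nabla\mathcal L\|^2 .$$
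Applying (7) to $K$ and $K^*$ in both orders, with $E_{K^*}=0$, shows that
$$\Delta_K\le\nu\|K-K^*\|\,\|\nabla C\|,\qquad\|K-K^*\|\le\min\big\{2d,\sqrt{\Delta_K/(r\sigma)}\big\}.$$
Use the square-root bound for the first term of $\|\nabla C\|$ and the bound $2d$ for the second. Young's inequality then gives, for all $\alpha$,
$$\Lambda(\alpha)\le M+\frac{\nu^2(1+\|x_*\|^2)}{r\sigma}+4d\nu\sqrt{\kappa M}.$$

## Appendix E. Convergence Analysis

### E.1 Proof of Theorem 7

If $\|e\|\le\delta$, then along (6),
$$\dot\Delta\le-\|\nabla\mathcal L\|(\|\nabla\mathcal L\|-\delta)\le\delta^2/4 .\tag{13}$$
Since sublevel sets are compact, solutions exist in $\mathcal S$ for all $t\ge0$.

**(a)** For $e=0$, Lemma 3 gives $\frac{d}{dt}(a\log\Delta+b\Delta)\le-1$ while $\Delta>0$. This proves the first bound. If $m=1$, then $\dot\Delta\le-\Delta/\sup\Lambda$, which proves the second.

Let $m\ge2$. For $0<\beta<\gamma$, we have $\dot\Delta\le-\beta^2$ outside a fixed sublevel set. Hence $T(\alpha)\le\alpha/\beta^2+O(1)$.

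For $\beta>\gamma$, start at the point $Y(\alpha)$ of (5), and let $t_1$ be the first time at which $\Delta=\epsilon$. By the Cauchy–Schwarz inequality,
$$\|Y(\alpha)-X(t_1)\|^2\le t_1\int_0^{t_1}\|\nabla\mathcal L\|^2\,dt\le t_1\alpha .$$
The point $X(t_1)$ lies in a fixed compact set, so $t_1\ge(1-o(1))\alpha/\beta^2$. Letting $\beta\to\gamma$ from both sides proves the limit.

**(b)** Choose $\beta\in(\delta,\gamma)$. By Lemma 4 and (13), $\dot\Delta\le-\beta(\beta-\delta)$ outside a fixed sublevel set.

**(c)** Take $X_j$ and $g$ from (12), and let $e=\delta[\,0\ \ g\,]$. Then (6) is the gradient flow of
$$G(X)=\Delta(X)-\delta g^\top l .$$
Since $G(X_j)/\|X_j\|\to\gamma-\delta<0$, the function $G$ is unbounded below. A smooth semialgebraic function has finitely many critical values (Bochnak et al., 1998). So the set where $G$ is below all its critical values is open and nonempty.

Start in this set, and suppose that $\Delta(X(t))$ does not tend to infinity. Then the solution has a limit point $Z\in\mathcal S$, and $G(X(t))$ decreases to $G(Z)$. The point $Z$ is not critical. Hence the flow carries a neighborhood of $Z$ strictly below the level $G(Z)$, a contradiction. ∎

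### E.2 Proof of Theorem 8

**(a)** Since $\min\mathcal L\ge-\mu\rho$, we have $\mathcal L+\mu\rho\ge\Delta$. By Lemma 3,
$$-\dot\Delta\ge\|\nabla\mathcal L\|^2+\Delta\|\nabla_l\mathcal L\|^2\ge\frac{\Delta}{\max\{a,b\}} .$$
The solution stays in a compact sublevel set, and integration proves the claim.

**(b)** Put $\omega=\sqrt{1+\|\theta\|^2}$. The map $\theta\mapsto l$ is a diffeomorphism of $\mathbb R^m$. Its Jacobian is symmetric, with eigenvalues in $[\omega^{p-1},p\,\omega^{p-1}]$. Moreover, $\omega^p$ and $1+\|l\|$ agree up to factors depending only on $p$. So, up to such factors, the squared gradient norm in $(K,\theta)$ equals
$$N_p(X)=\|\nabla_K\mathcal L\|^2+(1+\|l\|)^{2-2/p}\,\|\nabla_l\mathcal L\|^2 .$$
We must decide when $\Delta=O(N_p)$ on $\mathcal S$. Note that $N_p$ is nondecreasing in $p$ and $N_1=\|\nabla\mathcal L\|^2$. The case $m=1$ thus follows from Theorem 5.

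For $p=2$, the change of variables is semialgebraic and $\|\theta\|^2\le\|l\|$. Lemma 2 gives $\|K\|^2+\|\theta\|^2=O(1+\Delta)$. Applying Lemma 4 to $\sqrt{1+\Delta}$ as a function of $(K,\theta)$ shows that $\Delta=O(N_2)$ outside a sublevel set. Inside that set, Lemma 3 and $N_2\ge N_1$ give the same bound. By monotonicity, this settles every $p\ge2$.

Finally, let $m\ge2$ and $p<2$. Along the points (5) for $f=\Delta$, the gradient is bounded, and $\|l\|=O(\alpha)$ by Lemma 2. Hence $N_p=O(\alpha^{2-2/p})=o(\alpha)$ while $\Delta=\alpha$, and global gradient dominance fails. ∎
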